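\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\fil}{\mathrm{fil}}
\newcommand{\npa}{\mathrm{npa}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Quantum bilinear optimization with local filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta, Fawzi and Scholz (BFS) gave a hierarchy of semidefinite programs that converges to the quantum value of a bilinear program with bounded variables. We construct a stronger hierarchy by imposing their constraints on locally filtered states. It needs no boundedness assumption: it converges for every objective outside an explicit null set, and no computable hierarchy converges for all objectives. It can also converge exponentially faster. We exhibit bounded programs of size $L$, with objective in $[0,1]$, on which our first level has value $o(1)$, whereas $L^{\Omega(1)}$ levels of the BFS and Navascu\'es--Pironio--Ac\'in (NPA) hierarchies have value $1-o(1)$. A superpolynomial gap persists for entanglement-assisted one-way communication. We also separate the two earlier hierarchies superpolynomially on two-prover games.
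\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}

Limiting the power of entanglement in an information processing task requires a bound that holds in every Hilbert space dimension. Such bounds usually come from semidefinite programs (SDPs), above all from the NPA hierarchy \cite{NPA,DLTW,PNA}. Berta, Fawzi and Scholz \cite{BFS} observed that many two-party tasks maximize a bilinear form in operator variables under affine constraints. For these they found further valid constraints, derived from the square root of the reduced state.

An example shows what this leaves unused. Alice receives $x$ and has to output a function $p$ from a set $C_x$. She may send a message $j\in[J]$ to Bob, who receives $s$ and has to guess $p(s)$. For uniform inputs, the entanglement-assisted success probability is
\begin{equation}\label{eq:oneway}
\begin{aligned}
&\text{maximize} && \avg_{x,s}\sum_{j}\sum_{p\in C_x}\langle\psi|E^x_{j,p}D^{j}_{s,p(s)}|\psi\rangle\\
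&\text{subject to} && E^x_{j,p}\succeq0,\quad \sum_{j,p}E^x_{j,p}=\one,\quad D^j_{s,o}\succeq0,\quad\sum_oD^j_{s,o}=\one,
\end{aligned}
\end{equation}
where $\psi$ is a unit vector and Alice's operators commute with Bob's. The BFS constraints refer to Bob's state before the message arrives. The state that matters to him is the one conditioned on $j$, and the two can be very different. Conditioning is an instance of local filtering \cite{Gisin}. Filtering preserves the cone of quantum correlations but changes its relaxations, so each filter yields new constraints.

\subsection{Results}

The main theorem of \cite{BFS} says that their values $\sdp_n$ bound the quantum value $p^*$ from above, and converge to it if the variables are bounded. We define SDPs with values $p^*\le\fil_n\le\sdp_n$, consisting of polynomially many copies of their $n$-th level. Theorem~\ref{thm:main} improves their result in two ways.

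First, the boundedness assumption is removed. For arbitrary affine constraints, $\fil_n\to p^*$ unless the objective lies on the boundary of the cone where $p^*$ is finite. In contrast, $\sdp_n$ can be infinite for all $n$ on an open subset of this cone. No computable hierarchy can dispense with an exceptional set (Proposition~\ref{prop:unbounded}).

Second, convergence can be exponentially faster, even under the original assumption. On explicit programs of size $L$, the error of the polynomial-size SDP $\fil_1$ tends to zero, while the BFS and NPA hierarchies retain error $1-o(1)$ at size $\exp(L^{\Omega(1)})$.

These programs use affine constraints beyond those that define measurements. With measurement constraints alone we prove smaller gaps, still superpolynomial in the size of the SDP. For \eqref{eq:oneway}, our first level beats $\Omega(\log L/\log\log L)$ levels of BFS (Theorem~\ref{thm:oneway}). For two-prover games, the first level of BFS beats $(\log L)^{1/3-o(1)}$ levels of NPA (Theorem~\ref{thm:game}). The latter complements \cite[Proposition 2.4]{BFS}, which shows that BFS is at least as strong as NPA up to a factor two in the level. We claim no convergence rate for all programs, since a computable one would contradict $\mathrm{MIP}^{\mathrm{co}}=\mathrm{coRE}$ \cite{Lin}.

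\medskip
\textbf{Related work:} Our convergence proof reduces to that of \cite{BFS} by homogenization. Huang, Nie and Yuan \cite{HNY} use homogenization for commutative optimization over unbounded sets. Harrow, Natarajan and Wu \cite{HNW} proved lower bounds for NPA and for general SDP relaxations of games at inverse polynomial accuracy. As they do, we transfer commutative pseudo-expectations to the non-commutative setting. Other limitations of NPA appear in \cite{Fanizza,Pakhunov,Chaturvedi,CP}. We know of no earlier separation of BFS from a growing number of NPA levels.

Our instances use Shamir's secret sharing \cite{Shamir}, whose recursive form is known to defeat low-degree polynomials \cite{Mossel,KM}. The starting point of our lower bounds is a solution of a one-sided relaxation in the sense of \cite{Klep,CFNZ}. The use of Markov's inequality for degree lower bounds goes back to Stengle \cite{Stengle}. Our first-level estimates follow the argument for extractors in \cite{KT,BFS}, and Appendix~\ref{app:game} uses a soft degree cutoff, as do Coudron and Vidick \cite{CV}.

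\subsection{Organization of the Paper}

Section~\ref{sec:opt} defines the hierarchy and proves convergence. Section~\ref{sec:app} gives the three separations. The two constructions of feasible points at high levels are deferred to the appendices.

\section{Bilinear Optimization}\label{sec:opt}

\subsection{Setup}

Let $\cG$ and $\cK$ be finite sets of affine functions, both containing the constant $1$. They define polyhedra
\[
\cP=\{z\in\mathbb R^N:g(z)\ge0\ \ \forall g\in\cG\},\qquad
\cQ=\{y\in\mathbb R^M:k(y)\ge0\ \ \forall k\in\cK\},
\]
which we take to be non-empty. The \emph{size} is $L=N+M+|\cG|+|\cK|$. We introduce variables $z_0,y_0$ that stand for the constant $1$, and regard affine functions as linear forms. We write $f\le f'$ if this holds on $\cP$ (or on $\cQ$). By Farkas' lemma, $f'-f$ is then a non-negative combination of constraints.

The objective is $A(z,y)=\sum_{\alpha,\beta\ge0}A_{\alpha\beta}z_\alpha y_\beta$. We may assume that $\cP$ and $\cQ$ contain no lines. Indeed, either $A$ is constant along such a line, and its direction can be factored out, or the classical value is already infinite.

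A \emph{strategy} consists of a vector $\psi$ and bounded self-adjoint operators $E_\alpha,D_\beta$ with
\begin{equation}\label{eq:hom}
[E_\alpha,D_\beta]=0,\qquad g(E)\succeq0\quad\forall g\in\cG,\qquad k(D)\succeq0\quad\forall k\in\cK,
\end{equation}
and $E_0=D_0=\one$. Its \emph{correlation matrix} is $C_{\alpha\beta}=\langle\psi|E_\alpha D_\beta|\psi\rangle$. With $A\cdot C=\sum A_{\alpha\beta}C_{\alpha\beta}$, the quantum value is
\[
p^*[A]=\sup\{A\cdot C:\ C\text{ comes from a strategy},\ C_{00}=1\}.
\]

A \emph{filter} for $\cP$ is an affine function $a$ such that every affine $f$ satisfies $f\le ca$ for some $c>0$. Since $\cP$ contains no lines, $\cG$ spans the affine functions, so $\sum_{g\in\cG}g$ is a filter. Let $(a,b)$ be a pair of filters for $\cP$ and $\cQ$, or the pair $(z_0,y_0)$. The \emph{$(a,b)$-program} has the constraints \eqref{eq:hom}, with the normalization $a(E)=b(D)=\one$ in place of $E_0=D_0=\one$. If $a,b$ are filters, its variables are uniformly bounded.

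\subsection{BFS Hierarchy}

Let $\Sigma_n$ be the space of real non-commutative polynomials of degree at most $n$ in $z_0,\dots,z_N,y_0,\dots,y_M$, and let $*$ reverse words. Put
\[
\mathcal F_{a,b}=\cG\cup\cK\cup\{\pm(a-\one),\ \pm(b-\one),\ \one\}.
\]
A \emph{level-$n$ form} for $(a,b)$ is a positive semidefinite symmetric bilinear form $\Omega$ on $\Sigma_n$ such that
\begin{equation}\label{eq:loc}
\big[\Omega(r^*fs,\,u^*\hat fv)\big]_{(r,u),(s,v)}\succeq0\qquad\forall f,\hat f\in\mathcal F_{a,b}.
\end{equation}
Here $r,s$ range over words of length at most $(n-\deg f)/2$, and $u,v$ over words of length at most $(n-\deg\hat f)/2$. Let $S_n(a,b)$ be the cone of the resulting matrices $C_{\alpha\beta}=\Omega(z_\alpha,y_\beta)$. Condition \eqref{eq:loc} gives $\Omega(a-\one,a-\one)\le0$, so $a-\one$ lies in the kernel of $\Omega$, and likewise for $b$. Hence
\begin{equation}\label{eq:mass}
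\Omega(a,a)=\Omega(b,b)=\Omega(\one,\one)=(a\otimes b)\cdot C.
\end{equation}
The BFS value is
\[
\sdp_n[A]=\sup\{A\cdot C:\ C\in S_n(z_0,y_0),\ C_{00}=1\}.
\]
This agrees with \cite[(32), (33)]{BFS}. The real part of a complex solution is a solution, and the extra letters $z_0,y_0$ can be removed by restriction or added by the substitution $z_0=y_0=\one$. We write $\npa_n[A]$ for the NPA value \cite[(17)]{BFS}.

\begin{theorem}[{\cite[Theorem 2.3 and Appendix A.1]{BFS}}]\label{thm:bfs}
The correlation matrix of every solution of the $(a,b)$-program lies in $S_n(a,b)$. If $a,b$ are filters, then for every $A$ the numbers
\[
\sup\{A\cdot C:\ C\in S_n(a,b),\ (a\otimes b)\cdot C=1\}
\]
converge to the supremum of $A\cdot C$ over solutions of the $(a,b)$-program with $\|\psi\|=1$.
\end{theorem}

\subsection{New Hierarchy}

We attach a filter to every constraint:
\[
a_g=g+\frac1{|\cG|^2}\sum_{g'\in\cG}g',\qquad b_k=k+\frac1{|\cK|^2}\sum_{k'\in\cK}k'.
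\]
The $n$-th level of the \emph{filtered hierarchy} is
\begin{equation}\label{eq:fil}
\begin{aligned}
\fil_n[A]=\ &\text{maximize} && A\cdot C\\
&\text{subject to} && C_{00}=1,\quad C\in S_n(z_0,y_0),\\
&&& C\in S_n(a_g,b_k)\quad\forall g\in\cG,\ k\in\cK,
\end{aligned}
\end{equation}
where maximize means supremum. This is an SDP of size $L^{O(n)}$ whose feasible set does not depend on $A$. Each pair of filters has its own form $\Omega$, and these forms share only the block $C$.

\begin{theorem}\label{thm:main}
Let $\cD$ be the convex cone of objectives $A$ with $p^*[A]<\infty$.
\begin{enumerate}
\item For all $A$ and $n\ge1$, we have $p^*[A]\le\fil_{n+1}[A]\le\fil_n[A]\le\sdp_n[A]$.
\item If $A$ is not on the boundary of $\cD$, then $\lim_n\fil_n[A]=p^*[A]$. This boundary has Lebesgue measure zero, and it is empty if $\cP$ and $\cQ$ are bounded.
\item There are $c>0$ and explicit programs of size $L\to\infty$, with $\cP,\cQ$ bounded and $0\le A\le1$ on $\cP\times\cQ$, such that
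\[
\fil_1[A]=o(1)\qquad\text{and}\qquad \sdp_n[A],\ \npa_n[A]\ge1-o(1)\quad\text{for all }n\le L^c.
\]
\end{enumerate}
\end{theorem}

The first two parts rest on the following invariance.

\begin{lemma}\label{lem:filter}
For filters $a,b$, the correlation matrix of a strategy is also that of a solution of the $(a,b)$-program. Conversely, the correlation matrix of any operators satisfying \eqref{eq:hom} is a limit of correlation matrices of strategies.
\end{lemma}

\begin{proof}
For a strategy, $R=a(E)$ and $T=b(D)$ are positive and invertible, because $z_0\le ca$ and $y_0\le cb$ for some $c$. Put
\[
E'_\alpha=R^{-1/2}E_\alpha R^{-1/2},\qquad D'_\beta=T^{-1/2}D_\beta T^{-1/2},\qquad\psi'=R^{1/2}T^{1/2}\psi.
\]
This preserves \eqref{eq:hom} and the correlation matrix, and $a(E')=b(D')=\one$.

For the converse, fix $z^\circ\in\cP$ and $y^\circ\in\cQ$. Replace $E_\alpha$ by $E_\alpha+\delta z^\circ_\alpha\one$ and $D_\beta$ by $D_\beta+\delta y^\circ_\beta\one$, for $\alpha,\beta\ge0$. Then \eqref{eq:hom} still holds and $E_0,D_0\succeq\delta\one$. Apply the same transformation with $R=E_0$ and $T=D_0$, and let $\delta\downarrow0$.
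\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) follows from Lemma~\ref{lem:filter}, Theorem~\ref{thm:bfs} and $S_{n+1}\subseteq S_n$. It also gives (2) when $p^*[A]=\infty$.

Let $A$ be interior to $\cD$, let $\lambda>p^*[A]$, and let $(a,b)$ be one of the filter pairs in \eqref{eq:fil}. The convex function $p^*$ is continuous at $A$, so $p^*[A+\delta\,a\otimes b]\le\lambda$ for some $\delta>0$. With $A'=A-\lambda z_0y_0$, every strategy therefore satisfies
\[
A'\cdot C\le-\delta\,(a\otimes b)\cdot C.
\]
By Lemma~\ref{lem:filter}, so does every solution of the $(a,b)$-program. By Theorem~\ref{thm:bfs}, for large $n$ we have $A'\cdot C\le0$ for all $C\in S_n(a,b)$ with $(a\otimes b)\cdot C=1$. This extends to the whole cone: by scaling if $(a\otimes b)\cdot C>0$, and by adding large multiples of $C$ to a normalized element if $(a\otimes b)\cdot C=0$. Thus $\fil_n[A]\le\lambda$.

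The boundary of a convex set is null, and for bounded polyhedra $\cD$ is the whole space. Part (3) is proved in Section~\ref{sec:tree}.
\end{proof}

\subsection{First Level Relaxation}

A level-one form satisfies $\Omega(f,f')\ge0$ for all $f,f'\ge0$. In particular, functions that vanish on $\cP$ or $\cQ$ lie in its kernel. We use these facts without further mention.

\begin{lemma}\label{lem:first}
Let $\cK$ consist of $1$ and the conditions that each $(y^j_{s,o})_o$ is a probability vector, and let
\[
A=\sum_{j\in[J]}\avg_s\sum_o e^j_{s,o}(z)\,y^j_{s,o}.
\]
Suppose that $g\le2$ for all $g\in\cG$, and that distinct $g_1,\dots,g_J\in\cG$ satisfy $\sum_jg_j\le2$. If every level-one form, for every pair of filters, satisfies
\begin{equation}\label{eq:collision}
\avg_s\sum_o\Omega(e^j_{s,o},e^j_{s,o})\le\eta\,\Omega(g_j,g_j)\qquad\forall j,
\end{equation}
then $\fil_1[A]\le8\sqrt\eta$.
\end{lemma}

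\begin{proof}
Let $C$ be feasible, put $a_j=a_{g_j}$ and $b=b_{y_0}$, and let $\Omega$ be the form for $(a_j,b)$. Write $\pi_j=(a_j\otimes b)\cdot C$. By \eqref{eq:mass},
\[
\Omega(g_j,g_j)\le\Omega(a_j,a_j)=\pi_j,\qquad
\sum_o\Omega(y^j_{s,o},y^j_{s,o})\le\Omega(y_0,y_0)\le\Omega(b,b)=\pi_j.
\]
By the Cauchy--Schwarz inequality, the $j$-th term of $A\cdot C$ is at most $\sqrt\eta\,\pi_j$. Finally $\sum_ja_j\le4$ and $b\le2$, so $\sum_j\pi_j\le8$.
\end{proof}

\subsection{Relations between Hierarchies}

A \emph{pseudo-expectation of level $n$} is a linear functional $\pE$ on commutative polynomials of degree at most $2n$ in $z_1,\dots,z_N,y_1,\dots,y_M$, with $\pE1=1$ and
\[
\pE[f\hat fh^2]\ge0\qquad\text{for }f,\hat f\in\cG\cup\cK,\quad\deg f+\deg\hat f+2\deg h\le2n.
\]
The matrix $\Omega(u,v)=\pE[uv]$, with $z_0=y_0=1$, is feasible at level $n$ of both BFS and NPA. So $\sdp_n[A]$ and $\npa_n[A]$ are at least $\pE[A]$. Pseudo-expectations can be transported by any affine substitution that turns constraints into non-negative combinations of constraints.

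Part (2) of Theorem~\ref{thm:main} fails for the earlier hierarchies, and an exceptional set is unavoidable.

\begin{proposition}\label{prop:unbounded}
\begin{enumerate}
\item There are constraints with $N=M=3$ and a non-empty open set of objectives for which $p^*[A]<\infty$, but $\sdp_n[A]=\npa_n[A]=\infty$ for all $n$.
\item No algorithm produces, for every rational program, a sequence of upper bounds in $\mathbb Q\cup\{\infty\}$ converging to $p^*[A]$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take the constraints $t\pm z_i\ge0$ and $u\pm y_i\ge0$ for $i=1,2$, and let
\[
A^\circ=z_1y_1+z_1y_2+z_2y_1-z_2y_2-3tu-t-u.
\]
Apply Tsirelson's bound and the second half of Lemma~\ref{lem:filter}, with $t,u$ in the role of $z_0,y_0$. The first four terms then have expectation at most $2\sqrt2\langle tu\rangle$. Every entry of $C$ is bounded in modulus by $\langle(1+t)(1+u)\rangle$. Hence $p^*$ is finite near $A^\circ$.

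Define a functional $\phi$ by $\phi(tu)=\phi(z_1y_1)=\phi(z_1y_2)=\phi(z_2y_1)=1$ and $\phi(z_2y_2)=-1$, with $\phi=0$ on all other monomials. Then $\phi(A^\circ)=1$, and $\phi(gk)\ge0$ for non-constant $g\in\cG$, $k\in\cK$. For $\Lambda\ge2$, let $\mu$ be the uniform probability measure on $\cP\cap\{t\le\Lambda\}$, and put $\nu=(1-\Lambda^{-1})\delta_0+\Lambda^{-1}\mu$. The first moments of $\nu$ do not depend on $\Lambda$.

We claim that for given $n$ and $\rho>0$, the functional $\pE=\nu\otimes\nu+\rho\phi$ is a pseudo-expectation of level $n$ once $\Lambda$ is large. For a product of two non-constant constraints, both summands are non-negative. For the other cases, let $h_{ij}$ be the coefficient vector of the part of $h$ of bidegree $(i,j)$. Rescaling by $\Lambda$ on each side and taking tensor products gives $c_n>0$ such that, for $\deg h\le n$ and non-constant $g\in\cG$,
\[
(\nu\otimes\nu)[h^2]\ge c_n\sum_{i,j\le1}\Lambda^{i+j}|h_{ij}|^2,\qquad
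(\nu\otimes\nu)[gh^2]\ge c_n\big(|h_{00}|^2+\Lambda|h_{01}|^2\big).
\]
On the other hand, $\phi(h^2)=O(|h_{00}||h_{11}|+|h_{10}||h_{01}|)$ and $\phi(gh^2)=O(|h_{00}||h_{01}|)$. These are smaller by a factor $O(\Lambda^{-1/2})$, and the case $k\in\cK$ is symmetric. This proves the claim. Letting $\rho\to\infty$ gives (1) for all $A$ near $A^\circ$.

(2) Given a two-prover game, let Alice's measurements sum to a new variable $t\ge0$, and Bob's to $u\ge0$. Subtract $tu/2$ from the winning probability. By Lemma~\ref{lem:filter}, the resulting program has $p^*=0$ if the commuting operator value is at most $1/2$. Otherwise $p^*=\infty$, by scaling. Waiting for a finite upper bound would thus semi-decide whether the value is at most $1/2$. This is impossible, since deciding whether it exceeds $1/2$ is RE-hard \cite[Theorem 1.2]{Fanizza}.
\end{proof}

For bounded programs we use the next lemma, proved in Appendix~\ref{app:amplify}. It turns a solution that is only linear in Alice's variables into a full pseudo-expectation, by spreading it over many rare events.

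\begin{lemma}\label{lem:amplify}
Let $V$ be a Euclidean space with $\dim V\le R$, let $\cG_0$ be a finite set of linear forms on $V$, and let $t\in\cG_0$. Let $\E$ be the expectation for a finitely supported probability measure on a polyhedron $\cQ_0$ with constraints $\cK_0$. Suppose that a linear map $Z$ from polynomials in $y$ of degree at most $2n+2$ to $V$ satisfies:
\begin{enumerate}
\item[(a)] $t(Z[h])=\E h$ and $\|Z[h]\|\le R\,\E|h|$;
\item[(b)] $g(Z[h])\ge0$ whenever $g\in\cG_0$ and $h\ge0$ on $\cQ_0$;
\item[(c)] within distance $1/R$ of $Z[1]$, all $g\in\cG_0$ are non-negative and $t\le2$.
\end{enumerate}
Let $0<\gamma<1/3$ and $J\ge3072R^6n^7\gamma^{-3}$. Then there is a pseudo-expectation of level $n$ in variables $(z^j,y^j)_{j\in[J]}$, with $z^j\in V$, for the constraints
\[
g(z^j)\ge0\quad(g\in\cG_0),\qquad k(y^j)\ge0\quad(k\in\cK_0),\qquad1-\sum_jt(z^j)\ge0.
\]
Moreover, if $B(z,y)=\sum_\beta B_\beta(z)y_\beta$ is linear in $z$ and non-negative under the constraints $\cG_0,\cK_0$, then
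\[
\sum_j\pE[B(z^j,y^j)]\ge(1-3\gamma)\sum_\beta B_\beta(Z[y_\beta]).
\]
\end{lemma}

\section{Applications}\label{sec:app}

\subsection{Recursive Secret Sharing}\label{sec:tree}

We now prove Theorem~\ref{thm:main}(3). Let $r\ge4$, and let $q$ be a prime in $[r^3,2r^3]$. Consider the tree of depth $r$ in which each internal node $v$ has children $vi$ for $i\in\F_q^*$. To share a secret $x\in\F_q$, label the root by $x$. An internal node $v$ with label $o$ draws a uniform polynomial $p_v$ of degree at most $r$ with $p_v(0)=o$, and labels $vi$ by $p_v(i)$.

The labels of fewer than $(r+1)^r$ leaves have a joint law that does not depend on $x$. To see this, use induction on the height $l$, for a set of fewer than $(r+1)^l$ leaves. At most $r$ children have $(r+1)^{l-1}$ or more of these leaves below them, and their labels are independent of the parent's label. Below each other child, the law of the chosen leaves does not depend on that child's label.

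\medskip
\textbf{The program:} In one block, Alice has non-negative variables $t$ and $z^x_{v,p}$. Here $x\in\F_q$, the node $v$ is internal, and $\deg p\le r$, with $p(0)=x$ if $v$ is the root. Put
\[
w^x_{\mathrm{root},o}=\delta_{o,x}\,t,\qquad w^x_{vi,o}=\sum_{p:\,p(i)=o}z^x_{v,p},
\]
and impose $\sum_{p:\,p(0)=o}z^x_{v,p}=w^x_{v,o}$ for all $x$, $o$ and internal $v$. These equations imply $\sum_ow^x_{v,o}=t$ at every node. Bob has a probability vector $(y_{s,o})_{o\in\F_q}$ for each leaf $s$. The block objective is
\[
B=\avg_s\sum_oe_{s,o}\,y_{s,o}\in[0,t],\qquad e_{s,o}=\avg_xw^x_{s,o}.
\]
The program consists of $J$ blocks, the constraint $\sum_jt_j\le1$, and the objective $A=\sum_jB_j$. We take
\[
n=r^r,\qquad R=q^{2r+3},\qquad\gamma=1/r,\qquad J=3072R^6n^7r^3.
\]
Then $0\le A\le1$ and $L=r^{O(r)}$, so $n\ge L^c$ for an absolute constant $c>0$.

\medskip
\textbf{Upper bound:} Fix a block, a level-one form $\Omega$, and secrets $x\ne x'$. Put $\alpha_v=\sum_o\Omega(w^x_{v,o},w^{x'}_{v,o})$, so that $\alpha_{\mathrm{root}}=0$. The numbers $\Omega(z^x_{v,p},z^{x'}_{v,p'})$ are non-negative and sum to $\Omega(t,t)$. Those with $p=p'$ sum to at most $\alpha_v$. Distinct polynomials agree at no more than $r$ points, and hence
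\[
\avg_i\alpha_{vi}\le\alpha_v+\frac r{q-1}\,\Omega(t,t).
\]
The average of $\alpha_s$ over leaves is therefore at most $r^2\Omega(t,t)/(q-1)$. For $x=x'$ we use the trivial bound $\Omega(t,t)$. This gives \eqref{eq:collision} with $g_j=t_j$ and $\eta=1/q+r^2/(q-1)$. Lemma~\ref{lem:first} yields $\fil_1[A]=O(r^{-1/2})$.

\medskip
\textbf{Lower bound:} Let $V$ be the solution space of Alice's block equations, and let $\cG_0$ be the coordinates, of which there are at most $q^{2r+2}+1$. Let $\E_x$ be the expectation over a sharing of $x$, where $y_{s,o}$ is the indicator that $s$ has label $o$. Put $\E=\avg_x\E_x$.

For $\deg h\le2n+2<(r+1)^r$ we have $\E_xh=\E h$. Define $Z[h]$ by the coordinates
\[
t=\E h,\qquad z^x_{v,p}=\E_x\big[1_{\{p_v=p\}}h\big].
\]
Then $Z[h]\in V$, and (b) of Lemma~\ref{lem:amplify} holds. Condition (a) holds because every coordinate has modulus at most $q\,\E|h|$. Condition (c) holds because $t(Z[1])=1$ and every coordinate of $Z[1]$ is at least $q^{-r-1}$. Finally, $\avg_s\sum_oe_{s,o}(Z[y_{s,o}])=1$. The lemma gives $\sdp_n[A],\npa_n[A]\ge1-3/r$, and the same holds at all lower levels. \qed

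\subsection{One-Way Communication}

Fix $0<\eps\le1/2$. Let $q$ be a large prime and $m=\lfloor\eps^2q/4\rfloor$. For $x\in\F_q^m$, let $C_x$ be the set of polynomials of degree less than $2m$ whose $m$ lowest coefficients are $x$. We identify a polynomial with its vector of values in $Y=\F_q^{\F_q^*}$. Any $m$ coordinates of a uniform element of $C_x$ are independent and uniform.

Consider \eqref{eq:oneway} with $s\in\F_q^*$ and $J=q^{\lfloor m/2\rfloor}$. Write $z^x_{j,p}$ for Alice's variables and $t_j=\avg_x\sum_pz^x_{j,p}$ for the probability of message $j$. We include the redundant constraints $g_j=t_j+1/J\ge0$, which do not affect $p^*$ or $\sdp_n$. The size satisfies $\log L=\Theta(q\log q)$.

\begin{theorem}\label{thm:oneway}
For large $q$, this program has $\fil_1\le8\eps$, while $\sdp_n,\npa_n\ge1-\eps$ for all $n\le m/100$.
\end{theorem}

\begin{proof}
Put $e^j_{s,o}=\avg_x\sum_{p:\,p(s)=o}z^x_{j,p}$. Polynomials belonging to different $x$ agree on at most a fraction $\eps^2/2$ of the points. Separating the terms $x\ne x'$ and $x=x'$, we get
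\begin{equation}\label{eq:rs}
\avg_s\sum_o\Omega(e^j_{s,o},e^j_{s,o})\le\frac{\eps^2}2\,\Omega(t_j,t_j)+q^{-m}\,\Omega(t_j,z_0)\le\eps^2\,\Omega(g_j,g_j),
\end{equation}
where we used $z_0\le Jg_j$. Lemma~\ref{lem:first} gives the upper bound.

For the lower bound, let $n=\lfloor m/100\rfloor$. Let $V\subseteq L^2(Y)$ be the span of the real functions of at most $2n+2$ coordinates, so that $\dim V\le R:=q^{4n+4}$. This space is translation invariant, and hence
\[
\|z\|_\infty\le\sqrt R\,\|z\|_2,\qquad\|z\|_2\le\sqrt R\,\|z\|_1\qquad\forall z\in V.
\]
Let $\cG_0$ consist of the point evaluations and the mean $t$. Map $Y$ into Bob's polytope by indicator vectors. Let $\E$ be uniform on $Y$, and let $Z[h]$ be the restriction of $h$ to $Y$. Conditions (a)--(c) follow, and for large $q$ Lemma~\ref{lem:amplify} applies with $\gamma=\eps/3$.

Substitute $z^x_{j,p}=z^j(p)/|C_x|$. Since $2n+2\le m$, the sum over $p\in C_x$ equals $t(z^j)$. For each $x$, add the remainder $1-\sum_jt(z^j)$ to one fixed outcome. All constraints of \eqref{eq:oneway} become non-negative combinations of those in the lemma, and the remainder contributes non-negatively to the objective. The block objective $B=\avg_{x,s}\avg_{p\in C_x}z(p)\,y_{s,p(s)}$ has $\sum_\beta B_\beta(Z[y_\beta])=1$. Thus $\pE[A]\ge1-\eps$.
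\end{proof}

\subsection{Two-Prover Games}

With the same sets $C_x$ and $J=1$, the program \eqref{eq:oneway} is a two-prover game. Alice answers $x$ with $p\in C_x$, Bob answers $s$ with $o$, and they win if $o=p(s)$. Here the two earlier hierarchies come apart.

\begin{theorem}\label{thm:game}
For each $0<\eps\le1/2$ there is $c>0$ such that, for large $q$, this game has
\[
\sdp_1\le\eps\qquad\text{and}\qquad\npa_n\ge1-2\eps\quad\text{for all }n\le c\,(q/\log q)^{1/3}.
\]
The lower bound also holds for the stronger version of NPA with projective measurements.
\end{theorem}

The upper bound follows from the first inequality in \eqref{eq:rs}, with $t_1=z_0$, and the Cauchy--Schwarz inequality. A commutative pseudo-expectation cannot prove the lower bound, as it would be feasible for $\sdp_1$. We give a non-commutative construction in Appendix~\ref{app:game}.

\appendix

\section{Pseudo-Expectations from Rare Events}\label{app:amplify}

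We use the following classical facts \cite{BE}. Let $F$ be a polynomial of degree at most $\Delta$. If $|F|\le1$ on $[0,1]$, the Markov brothers' inequality bounds its $i$-th Taylor coefficient at $0$ by $(2\Delta)^{2i}/(2i)!$. If $|F|\le1$ on $[-1,1]$, then $|F'|\le\Delta^2$ there, and $|F(2)|\le4^\Delta$. These bounds extend to values in a normed space by applying linear functionals. Expansion in Legendre polynomials also gives $\sup F^2\le(\Delta+1)^2\avg F^2$ for real $F$ on any interval.

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Put
\[
\tau=\frac{\gamma^2}{3n},\qquad\theta=\frac\gamma{\tau J},\qquad\delta=\frac{1-3\gamma}J,\qquad\Gamma=\frac{256R^3n^6}{\tau^2}.
\]
The assumption on $J$ gives
\begin{equation}\label{eq:params}
\theta+\delta/\tau\le1/2,\qquad\delta^2R^3\le\theta/(4\Gamma).
\end{equation}

\emph{One block.} Let $(e_i)$ be an orthonormal basis of $V$, with partial derivatives $\partial_i$. Let $\mu$ be the law of $\lambda v$, where $v$ is uniform among the points $Z[1]\pm e_i/R$ and $\lambda$ is uniform in $[0,\tau/4]$. By (c), the constraints $\cG_0$ and $t\le\tau/2$ hold on the support of $\mu$.

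If $\deg h\le n$, the facts above show that
\[
(\partial_vh(0))^2\le256\,n^6\tau^{-2}\avg_\lambda h(\lambda v)^2
\]
for each such $v$. Since $\partial_i$ is $R/2$ times the difference of two of these directional derivatives,
\begin{equation}\label{eq:markov}
\sum_i(\partial_ih(0))^2\le\Gamma\int h^2\,d\mu.
\end{equation}
For polynomials $H(z,y)$ of degree at most $2n+2$, define
\begin{equation}\label{eq:block}
\pE_1[H]=(1-\theta)\,\E H(0,y)+\theta\int\E H(z,y)\,d\mu(z)+\delta\sum_i\big\langle e_i,Z[\partial_iH(0,\cdot)]\big\rangle.
\end{equation}
Then $\pE_1[1]=1$ and $\pE_1[t]\le(1-2\gamma)/J$. For $B$ as in the lemma, $\pE_1[B]\ge\delta\sum_\beta B_\beta(Z[y_\beta])$.

We claim that, for $\deg h\le n$,
\begin{equation}\label{eq:blockpos}
\pE_1[f\hat fh^2]\ge0\qquad\text{if }f\in\cG_0\cup\cK_0\cup\{1,1-t/\tau\}\text{ and }\hat f\in\cG_0\cup\cK_0\cup\{1\}.
\end{equation}
The first two terms of \eqref{eq:block} are non-negative. Suppose that one factor is $g\in\cG_0$, and call the other $f'$. The last term is then $\delta\,g(Z[f'(0,\cdot)h(0,\cdot)^2])$, which is non-negative by (b).

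Otherwise $f\hat f=\kappa(y)(1-t/\tau)^l$, with $l\in\{0,1\}$ and $\kappa\ge0$ on $\cQ_0$. Put
\[
X^2=\E\big[\kappa\,h(0,y)^2\big],\qquad Y^2=\sum_i\E\big[\kappa\,(\partial_ih(0,y))^2\big].
\]
By (a) and the Cauchy--Schwarz inequality, the last term is at least $-\delta X^2/\tau-2\delta R^{3/2}XY$. By \eqref{eq:markov}, the middle term is at least $\theta Y^2/(2\Gamma)$. The total is at least
\[
(1-\theta-\delta/\tau)X^2-2\delta R^{3/2}XY+\frac\theta{2\Gamma}Y^2,
\]
which is non-negative by \eqref{eq:params}. This proves \eqref{eq:blockpos}.

\emph{All blocks.} Let $\pE=\pE_1^{\otimes J}$. The bound on the objective is immediate. Tensor products of positive semidefinite forms are positive semidefinite, so \eqref{eq:blockpos} handles every pair of block constraints. If $f=\hat f=1-\sum_jt_j$, then $f\hat fh^2$ is the square of a polynomial of degree at most $n$, which is also covered.

It remains to treat $f=1-\sum_jt_j$ with $\hat f$ in some block $j_0$, or $\hat f=1$. Give the polynomials of degree at most $n$ in block $j$ the semi-inner product $\pE_1[hh']$, with the extra weight $\hat f$ if $j=j_0$, and factor out null vectors. By \eqref{eq:blockpos}, inserting $t$ defines an operator $0\preceq T_j\preceq\tau\one$.

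For $j\ne j_0$, the constant $1$ is a unit vector. Let $\Pi_j$ project onto its orthogonal complement. The Cauchy--Schwarz inequality for $T_j$ gives
\[
T_j\preceq(1+\gamma)\pE_1[t]\,\one+(1+\gamma^{-1})\tau\,\Pi_j.
\]
A monomial of degree at most $n$ involves at most $n$ blocks. So $h$ lies in the spectral subspace where $\sum_{j\ne j_0}\Pi_j\le n$. There, the quadratic form of $\sum_jT_j$ is bounded by
\[
\tau+(1+\gamma)(1-2\gamma)+(1+\gamma^{-1})\tau n\le1.
\]
Hence $\pE[(1-\sum_jt_j)\hat fh^2]\ge0$.
\end{proof}

\section{Lower Bound for Two-Prover Games}\label{app:game}

We prove the second half of Theorem~\ref{thm:game}. Positive constants $c,C$ depend only on $\eps$ and may change from line to line. Put $d=\lfloor m/4\rfloor$ and assume $n\le d/6$. The characters of $Y$ are denoted by $\chi_k$, and $|k|$ is the Hamming weight.

\subsection{The Dual Certificate}

Let $W$ be the game polynomial in the projections of two commuting families of projective measurements. The projective NPA program maximizes the value at $W$ of a Hermitian unital functional that is non-negative on $f^*f$ for $\deg f\le n$. Its optimum $\lambda$ is at most $\npa_n$, since each inequality constraint is a projection and hence a square.

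The underlying algebra is the group algebra of a product of two free products of cyclic groups, and its canonical trace is strictly feasible. SDP duality therefore gives $\lambda-W=\sum_if_i^*f_i$ with $\deg f_i\le n$.

Let $\cA$ be the full unital free product of the algebras $\ell^\infty(C_x)$. Let $\cA_l$ be the span of the products of at most $l$ elements of the factors. Map Bob's projections to the functions $1_{\{y_s=o\}}$ on $Y$. Then $f_i=\sum_{|k|\le n}a_{ik}\otimes\chi_k$ with $a_{ik}\in\cA_n$, and
\begin{equation}\label{eq:sos}
\lambda-W=\sum_{|k|,|l|\le n}b_{kl}\otimes\chi_{l-k},\qquad b_{kl}=\sum_ia_{ik}^*a_{il}\in\cA_{2n}.
\end{equation}
The block matrix $(b_{kl})$ is positive. The coefficient of $\chi_0$ gives $\sum_kb_{kk}=\lambda-1/q$, so $\|b_{kl}\|\le\lambda$.

\subsection{Operators}

Let $\cH=L^2(Y\times\{0,1\}^{\F_q^*})$. Here $y\in Y$ is uniform, and the erasure bits $e_s$ are independent of $y$ and of each other, with mean $\eps$. Let $\psi$ be the constant function $1$. A function has \emph{$y$-degree} at most $l$ if it is a sum of terms $\chi_k(y)u(e)$ with $|k|\le l$. Let $\cH_0$ be the subspace of $y$-degree at most $m/2$.

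For $\varphi\in\ell^\infty(C_x)$, define an operator $M_x(\varphi)$ on $\cH_0$ by
\[
\langle u,M_x(\varphi)u'\rangle=\E_{y\in C_x,\,e}\big[\bar u\,\varphi(y)\,u'\big].
\]
Since $C_x$ is $m$-wise independent, $M_x$ is unital and completely positive (u.c.p.). For every contraction $X:\cH\to\cH_0$, the map
\[
\theta_x(\varphi)=X^*M_x(\varphi)X+\Big(\avg_{C_x}\varphi\Big)(\one-X^*X)
\]
is also u.c.p. By Boca's theorem on free products of u.c.p.\ maps \cite{Boca}, there is a u.c.p.\ map $\Theta_X$ on $\cA$ such that
\begin{equation}\label{eq:boca}
\Theta_X(\varphi_1\cdots\varphi_l)=\prod_{i=1}^lX^*M_{x_i}(\varphi_i)X
\end{equation}
whenever the $\varphi_i\in\ell^\infty(C_{x_i})$ have mean zero and $x_i\ne x_{i+1}$. For $a\in\cA_{2n}$, it follows that $\Theta_X(a)$ is a polynomial of degree at most $4n$ in $X,X^*$, bounded by $\|a\|$ when $\|X\|\le1$.

Bob answers with $\tilde y_s=(1-e_s)y_s$. Let $U_k$ be multiplication by $\chi_k(\tilde y)$. Let $\Pi$ project onto $y$-degree at most $d$, and put $\Pi_k=U_k^*\Pi U_k$. For $|k|\le n$, the range of $\Pi_k$ lies in $\cH_0$, and $\Pi_k-\Pi$ vanishes on $y$-degree at most $d-n$. For $0\le\kappa\le1$, define a self-adjoint contraction by
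\[
T\big(\chi_k(y)u(e)\big)=\chi_k(y)u(e)\prod_{s:\,k_s\ne0}(1-\kappa e_s).
\]
It acts only on erased coordinates, so it commutes with every $U_k$. Multiplication by a function of modulus one cancels in the definition of $M_x$. Hence \eqref{eq:boca} gives
\begin{equation}\label{eq:cov}
U_k^*\,\Theta_{\Pi T}(a)\,U_k=\Theta_{\Pi_kT}(a)\qquad(|k|\le n).
\end{equation}

\begin{lemma}\label{lem:leak}
For large $q$ there is $\kappa\in[0,1]$ such that, for all $|k|,|l|\le n$ and $a\in\cA_{2n}$,
\[
\big\|\big(\Theta_{\Pi_kT}(a)-\Theta_{\Pi T}(a)\big)U_{l-k}\psi\big\|\le\eta\|a\|,\qquad\eta=\exp(Cn-cq/n^2).
\]
\end{lemma}

\begin{proof}
Assume $\|a\|\le1$. Choose $j=\lfloor c_0q\rfloor$, with $c_0>0$ so small that $(\mathrm eq/(\eps j))^j\le\mathrm e^{\eps d/32}$ for large $q$. Put $\Delta=4nq$ and $\kappa=(j/(2\mathrm e\Delta))^2\ge c/n^2$. Let $S$ be the union of the supports of $k$ and $l$. Let $\Xi$ project onto functions of degree at most $j$ in the bits $(e_s)_{s\notin S}$.

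\emph{Inserting $\Xi$.} Let $\Pi'$ be $\Pi$ or $\Pi_k$, and regard
\[
F(\kappa)=\big(\Theta_{\Pi'T}(a)-\Theta_{\Pi'T\Xi}(a)\big)U_{l-k}\psi
\]
as a polynomial in $\kappa$. It has degree at most $\Delta$ and norm at most $2$ on $[0,1]$.

The vector $U_{l-k}\psi$ does not depend on the bits outside $S$, and $\Pi'$ and $M_x(\varphi)$ act as the identity on these bits. The coefficient of $\kappa^i$ in $T$ raises the degree in them by at most $i$. Thus $\Xi$ has no effect on the terms of order at most $j$ in \eqref{eq:boca}, and $F$ vanishes to order $j+1$ at zero. At our value of $\kappa$, the Markov brothers' inequality gives
\[
\|F(\kappa)\|\le2\sum_{i>j}\frac{(2\Delta\sqrt\kappa)^{2i}}{(2i)!}\le2\sum_{i>j}4^{-i}\le4^{-j}.
\]

\emph{Damping high degrees.} Both $T$ and $\Xi$ preserve each of the orthogonal subspaces $\chi_{k'}(y)\otimes L^2(e)$. Let $|k'|>d-n$. The set $I$ of coordinates outside $S$ in the support of $k'$ then has size at least $d-3n\ge d/2$.

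Let $u(e)$ lie in the range of $\Xi$, and fix the bits in $S$. Expansion in the orthonormal product basis gives
\[
\max|u|^2\le\big(\mathrm eq/(\eps j)\big)^j\,\E|u|^2\le\mathrm e^{\eps d/32}\,\E|u|^2.
\]
By the Chernoff bound, the event $\sum_{s\in I}e_s\le\eps|I|/2$ has probability at most $\mathrm e^{-\eps d/16}$. Outside this event, the square of the multiplier of $T$ is at most $\mathrm e^{-\kappa\eps d/2}$. Since $\|\Pi_k-\Pi\|\le1$, we obtain
\[
\|(\Pi_k-\Pi)T\Xi\|^2\le\mathrm e^{-\kappa\eps d/2}+\mathrm e^{-\eps d/32}\le2\,\mathrm e^{-cq/n^2}.
\]

\emph{Changing the projection.} Put $X=\Pi T\Xi$ and $X'=\Pi_kT\Xi$, and let $\rho=\|X'-X\|\le1$. We may assume $\rho>0$. The polynomial $\Theta_{(\cdot)}(a)$ is bounded by $1$ on the unit ball, and hence by $4^{4n}$ on the ball of radius two. Markov's inequality along the segment $X+\xi(X'-X)/\rho$, $|\xi|\le1$, gives
\[
\|\Theta_{X'}(a)-\Theta_X(a)\|\le(4n)^24^{4n}\rho.
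\]
The three estimates together prove the lemma.
\end{proof}

\subsection{Evaluating the Certificate}

Define a linear functional by $\Phi(a\otimes\chi_k)=\langle\psi,\Theta_{\Pi T}(a)U_k\psi\rangle$. The operator $\Pi T$ and its adjoint fix $\psi$ and the functions $1_{\{\tilde y_s=o\}}$. Consequently
\[
\Phi(W)=\avg_{x,s}\ \Pr_{y\in C_x,\,e}[\tilde y_s=y_s]\ge1-\eps.
\]
Complete positivity and \eqref{eq:cov} give
\[
0\le\sum_{k,l}\langle U_k\psi,\Theta_{\Pi T}(b_{kl})U_l\psi\rangle=\sum_{k,l}\langle\psi,\Theta_{\Pi_kT}(b_{kl})U_{l-k}\psi\rangle.
\]
There are at most $q^{4n}$ pairs $(k,l)$. Applying $\Phi$ to \eqref{eq:sos} and using Lemma~\ref{lem:leak}, we find
\[
\lambda-(1-\eps)\ge-q^{4n}\eta\,\lambda.
\]
If $n^3\log q$ is at most a sufficiently small constant times $q$, then $q^{4n}\eta\to0$ uniformly as $q\to\infty$. Hence $\lambda\ge1-2\eps$ for large $q$. \qed

\end{document}
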